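# Anything goes under proportional imitation, even when preferences are aligned

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an infinite population of finitely many types who face a fixed multi-armed bandit, use the same imitation rule, and rank the alternatives in the same strict order. We ask what this agreement implies for market shares. Take any strictly improving rule that is not bi-affine, that is, not affine in each of the two observed payoffs. Schlag's Proportional Imitation Rule is an example. For every continuous population game and every accuracy, we construct a unanimous population whose market shares follow the replicator dynamics of that game to that accuracy, on a slow time scale. In particular, the worst alternative can take the whole market, and with three or more alternatives the shares can cycle forever. A dominant rule always finds the common favorite if and only if it is bi-affine. For two types and two alternatives with payoffs in $[0,1]$, the Proportional Imitation Rule finds the common favorite if the cube roots of the two payoff margins sum to more than one, and it can fail if they sum to less.

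## 1 Introduction

In this paper we study social learning among individuals who differ in their payoffs but agree on what is best. The model is the one that Ertner (2022) obtains by adding preference types to Schlag (1998), here with any finite number of types and alternatives.

Think of diners who choose among restaurants and who read one anonymous review after each meal. Some diners are harder to please than others, but all would rank the restaurants identically if they knew the payoff distributions. Qualities never change, and nobody cares how crowded a restaurant is. One would expect a good imitation rule to lead everyone to the best restaurant.

For two types and two alternatives, Proposition 5 of Ertner (2022) confirms this for the dominant rules, which are the rules that perform best in a homogeneous population. That thesis works under a standing simplification, the *randomization trick*: each payoff is replaced by a random draw from $\{0,1\}$ with the same mean before the rule is applied. The resulting rules are affine in each payoff, and we call them *bi-affine*. The Proportional Imitation Rule (PIR) of Schlag (1998), which imitates a better outcome with probability equal to the payoff difference, is not of this form. In a homogeneous population the trick has no effect on the dynamics of an improving rule. We ask what a unanimous population can do without it.

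The answer is that it can do almost anything. Our main result, Proposition 2, holds for every strictly improving rule that is not bi-affine. Given any continuous population game, there is a population with a common strict ranking whose market shares follow the replicator dynamics of that game, up to an arbitrarily small error in the growth rates. We can even require the better alternatives to be safer for every type. For an $n\times n$ matrix game, $n+1$ types suffice. Thus individuals who face a pure decision problem can behave in the aggregate as if they were playing an arbitrary game. Bi-affine dominant rules, in contrast, always find the common favorite (Proposition 1). Together these results give a dichotomy for dominant rules (Proposition 4).

The construction uses small payoff differences and slow dynamics, and for a general game the number of types depends on the accuracy. We therefore also ask how large an agreed advantage PIR can overturn with only two types and two alternatives. Proposition 5 gives the threshold, which for equal margins is one eighth of the payoff range.

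We turn to earlier work. Hedlund and Oyarzun (2018) study imitation among types with different optimal actions and obtain either uniform adoption or incomplete learning. Urbano Arellano and Wang (2023) let individuals draw a new context in every round and compare payoffs only within it. Their dynamics are those of a zero-sum game, Condorcet cycles cause non-convergence, and proportional imitation always converges. Here types are permanent, comparisons cross types, and there is no disagreement to aggregate. Mertikopoulos and Viossat (2022) show that dominated strategies survive imitation when sampling favors rare or frequent strategies. Our sampling is uniform. We borrow from them, and from Hofbauer and Sandholm (2011), the idea of perturbing alternatives that are nearly twins.

It is known that self-selection distorts reviews (Acemoglu et al., 2022) and can reverse a ranking of qualities (Bondi et al., 2025). Our contribution is to determine how far this distortion can go under improving rules, and which dominant rules escape it. The form of the main result follows the theorems of Sonnenschein (1973), Mantel (1974) and Debreu (1974) on aggregate demand, and of Smale (1976) on competing species. We know of no earlier result of this kind for Schlag's model with heterogeneous preferences.

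Sections 2 to 4 set out the model, the classes of rules and the dynamics. Section 5 treats bi-affine dominant rules, and section 6 contains the main result. Section 7 deals with two types and two alternatives, and section 8 concludes.

## 2 Model setting

There are $n\ge2$ alternatives $a\in A=\{1,\dots,n\}$. A *population* consists of finitely many types $i$ with shares $\lambda_i>0$ that sum to one, together with finitely supported payoff distributions $P_{ia}$ on $[0,1]$. The mean of $P_{ia}$ is $u_{ia}$. There is a continuum of individuals, and payoffs are drawn independently.

In each round an individual receives a payoff $x$ from her current alternative. She then observes the alternative and the payoff $y$ of a uniformly sampled individual, but not his type. She adopts the observed alternative with probability $F(x,y)$ and otherwise keeps her own. Everyone uses the same *rule* $F:[0,1]^2\to[0,1]$.

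**Definition 1.** Preferences are *aligned* if $u_{i1}>u_{i2}>\dots>u_{in}$ for every type $i$. They are *strongly aligned* if $\int U\,dP_{ia}$ is strictly decreasing in $a$ for every type $i$ and every nondecreasing concave function $U$ with $U(1)>U(0)$.

Strong alignment implies alignment. It says that the common ranking would survive any degree of risk aversion.

We write $[x]$ for the point mass at $x$. For finitely supported signed measures $P,Q$ we put
$$F(P,Q)=\sum_{x,y}P(x)Q(y)F(x,y).$$
The simplex over $A$ is denoted by $\Delta$, and $\|\cdot\|$ is the maximum norm.

## 3 Concepts

This section recalls the classes of rules that we need.

### 3.1 Improving and dominant rules

A rule is *strictly improving* if for some $\sigma\in(0,1]$
$$F(x,y)-F(y,x)=\sigma(y-x)\qquad\text{for all }x,y\in[0,1].\tag{1}$$
It is *dominant* if $\sigma=1$. We take these as definitions. Schlag (1998) derives them from the requirement that expected payoffs in a homogeneous population never fall, and rise as much as possible. PIR is the dominant rule $F(x,y)=\max(y-x,0)$.

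### 3.2 Bi-affine rules

A rule is *bi-affine* if it is affine in each argument separately. Equivalently,
$$F(x,y)=xyF(1,1)+(1-x)yF(0,1)+x(1-y)F(1,0)+(1-x)(1-y)F(0,0).$$
These are the rules that the randomization trick produces (Ertner, 2022, section 3.3). Dominant examples are the Proportional Observation Rule $y$, the Proportional Reviewing Rule $1-x$, and the randomized version $(1-x)y$ of PIR. Under a bi-affine rule, $F(P,Q)$ depends only on the means of the distributions $P$ and $Q$.

## 4 Population dynamics

Let $z_{ia}$ be the fraction of type $i$ that uses $a$. The *market share* of $a$ is $p_a=\sum_i\lambda_iz_{ia}$. A prime denotes the next round, and a superscript $t$ denotes round $t$. Counting departures and arrivals gives
$$z'_{ia}=(1-o_{ia})z_{ia}+\sum_bz_{ib}\sum_k\lambda_kz_{ka}F(P_{ib},P_{ka}),\qquad o_{ia}=\sum_{k,b}\lambda_kz_{kb}F(P_{ia},P_{kb}).\tag{2}$$
The terms with $b=a$ cancel, and it is convenient to keep them. A state is *interior* if all $z_{ia}>0$. Since $z'_{ia}\ge z_{ia}p_a$, interior states stay interior.

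The *rating* of $a$ is the mean payoff of its current users,
$$v_a=\frac1{p_a}\sum_i\lambda_iz_{ia}u_{ia}.$$
Multiply (2) by $\lambda_i$, sum over $i$, and exchange the names $i$ and $k$ in the arrivals. This yields
$$p'_a-p_a=\sum_{i,k,b}\lambda_iz_{ia}\lambda_kz_{kb}\big[F(P_{kb},P_{ia})-F(P_{ia},P_{kb})\big].$$
For a strictly improving rule, (1) turns this into
$$p'_a=p_a\big[1+\sigma(v_a-p\cdot v)\big].\tag{3}$$
Market shares thus obey replicator dynamics with the ratings as payoffs. The ratings depend on which types use each alternative, and this composition is endogenous.

**Definition 2.** A rule *respects unanimity* if $p_1^t\to1$ for every $n$, every population with aligned preferences and every interior initial state.

## 5 Convergence under bi-affine dominant rules

We first extend Proposition 5 of Ertner (2022) to any number of types and alternatives. The idea of following the smallest share of the favorite is taken from Lemma 2 there.

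**Proposition 1.** *Every bi-affine dominant rule respects unanimity.*

*Proof.* Dominance forces $F(0,1)=1$ and $F(1,0)=0$. A bi-affine rule with these values is nonincreasing in $x$ and nondecreasing in $y$. Put
$$\chi_i=u_{i1},\qquad\mu_i=u_{i2},\qquad\alpha_{ik}=F(\mu_i,\chi_k),\qquad\beta_{ik}=F(\chi_i,\mu_k).$$
Then $\alpha_{ik}\ge F(\chi_i,\chi_k)\ge\beta_{ik}$, and $\alpha_{ii}-\beta_{ii}=\chi_i-\mu_i$ by (1).

Suppose that type $i$ observes type $k$ and that exactly one of the two uses alternative 1. A switch to 1 then has probability at least $\alpha_{ik}$, and a switch away from 1 has probability at most $\beta_{ik}$. Hence $z'_{i1}\ge\sum_k\lambda_kG_{ik}(z_{i1},z_{k1})$, where
$$G_{ik}(r,s)=rs+(1-r)s\,\alpha_{ik}+r(1-s)(1-\beta_{ik}).\tag{4}$$
The function $G_{ik}$ is bi-affine, equals 0 at $(0,0)$, equals 1 at $(1,1)$, and lies in $[0,1]$ at the other two corners. It is therefore nondecreasing in both arguments. With $\ell=\min_iz_{i1}$ we get
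$$z'_{i1}\ge\ell+\ell(1-\ell)\sum_k\lambda_k(\alpha_{ik}-\beta_{ik})\ge\ell+\lambda_i(\chi_i-\mu_i)\,\ell(1-\ell).$$
Since $\ell^0>0$, it follows that $\ell^t\to1$. $\square$

## 6 Arbitrary dynamics under rules that are not bi-affine

Throughout sections 6.1 to 6.4, $F$ is strictly improving and not bi-affine.

We build a population from one large, nearly indifferent type and several small types. The small types sort themselves quickly across the alternatives, in a way that depends on the market shares. Their payoffs then make the ratings a prescribed function of these shares. We begin with three lemmata.

### 6.1 Separating the mean from the exit probability

**Lemma 1.** *There are a set $S\subset[0,1]$ of at most four points with $0,1\in S$, a point $\xi\in S\cap(0,1)$ and a distribution $R$ with support $S$ such that, for $D=(1-\xi)[0]+\xi[1]-[\xi]$,*
$$\theta:=F(D,R)\ne0\qquad\text{and}\qquad\kappa:=F(R,R)>0.$$
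*For PIR we may take $S=\{0,\frac12,1\}$.*

*Proof.* If $F$ were affine in its first argument, then (1) would make it affine in the second as well. Hence there are $\xi\in(0,1)$ and $y_0$ with $F(D,[y_0])\ne0$. For PIR, $\xi=y_0=\frac12$ works.

Let $S=\{0,\xi,1,y_0\}$, and let $R$ have support $S$ and be close enough to $[y_0]$. Then $\theta\neq0$. Also $\kappa>0$, because $F(0,1)\ge\sigma$. $\square$

Adding a positive multiple of $D$ to a distribution is a mean-preserving spread. Let $m$ be the mean of $R$ and put $E=[1]-[0]$. Define
$$P(w,r)=R+s(w,r)D+rE,\qquad s(w,r)=\frac{\kappa/w-\kappa-rF(E,R)}{\theta}.\tag{5}$$
Fix $\rho\in(0,1)$ so small that $P(w,r)$ is a distribution with support $S$ whenever $|w-1|<\rho$ and $|r|<\rho$. Then
$$P(w,r)\text{ has mean }m+r,\qquad F\big(P(w,r),R\big)=\kappa/w.$$
We can thus choose the mean of an alternative independently of the probability of leaving it after observing a draw from $R$. A bi-affine rule does not allow this.

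### 6.2 Approximation

Let $W$ be the set of vectors $w\in(1-\rho,1+\rho)^n$ for which $1/(\theta w_a)$ is strictly increasing in $a$. This set is open and nonempty. The next lemma rests on a standard duality argument.

**Lemma 2.** *For every continuous $\varphi:\Delta\to\mathbb R^n$ and every $\varepsilon>0$ there are $w_1,\dots,w_N\in W$ and $\gamma_1,\dots,\gamma_N\in\mathbb R^n$ with*
$$\Big|\varphi_a(p)-\sum_{i=1}^N\frac{\gamma_{ia}}{w_i\cdot p}\Big|\le\frac\varepsilon3\qquad\text{for all }a\in A,\ p\in\Delta.\tag{6}$$
*If $\varphi$ is linear, we may take $N=n$.*

*Proof.* It suffices to show that the functions $p\mapsto1/(w\cdot p)$ with $w\in W$ span a dense subspace of $C(\Delta)$. Let $\nu$ be a finite signed measure on $\Delta$ that annihilates all of them. Differentiating repeatedly at a fixed $w\in W$ gives
$$\int q(p)^\alpha\,\frac{d\nu(p)}{w\cdot p}=0\quad\text{for every multi-index }\alpha,\qquad\text{where }q(p)=\frac p{w\cdot p}.$$
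The map $q$ is injective on $\Delta$. By the Stone–Weierstrass theorem, the polynomials in $q$ are dense in $C(\Delta)$, so $\nu=0$. Density follows from the Hahn–Banach and Riesz theorems.

For the linear case let $H=\{\ell\in\mathbb R^n:\sum_a\ell_a=0\}$. Choose affinely independent $\ell_1,\dots,\ell_n\in H$ such that $w_i=\mathbf 1+h\ell_i\in W$ for all small $h>0$. This only requires the coordinates of each $\ell_i$ to be strictly monotone in the appropriate direction.

On $\Delta$, a linear function has the form $c+\ell\cdot p$ with $\ell\in H$. The equations $\sum_ig_i=c$ and $\sum_ig_i\ell_i=-\ell/h$ have a solution with $g_i=O(1/h)$. Therefore
$$\sum_i\frac{g_i}{w_i\cdot p}=\sum_ig_i\big(1-h\,\ell_i\cdot p+O(h^2)\big)=c+\ell\cdot p+O(h).$$
Apply this to each coordinate of $\varphi$ and take $h$ small. $\square$

### 6.3 Construction of the population

Fix $w_i$ and $\gamma_i$ as in Lemma 2. Put $\kappa_{ia}=\kappa/w_{ia}$ and $\kappa_*=\min_{i,a}\kappa_{ia}>0$. We choose three parameters in turn.

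First, choose $M$ so large that for every $i$ the numbers
$$c_{ia}=\frac{\gamma_{ia}-M/\theta}{w_{ia}}$$
are strictly decreasing in $a$. This is possible by the definition of $W$.

Second, choose $\eta>0$ so small that $\eta|c_{ia}|<\min(\rho,\kappa_*/8)$ for all $i,a$, and that $s(w_{ia},\eta c_{ia})$ is strictly increasing in $a$. The latter property holds at $\eta=0$, again by the definition of $W$.

Third, for small $\delta>0$, define a population with types $0,1,\dots,N$ by
$$\lambda_0=1-N\delta,\quad P_{0a}=R-a\delta^2E,\qquad\qquad\lambda_i=\delta,\quad P_{ia}=P(w_{ia},\eta c_{ia})\quad(i\ge1).\tag{7}$$

For every type, the coefficient of $D$ is nondecreasing in $a$ and the coefficient of $E$ is strictly decreasing in $a$. Every $U$ as in Definition 1 satisfies $\int U\,dD\le0<\int U\,dE$. Hence preferences are strongly aligned.

From now on, $O(\cdot)$ refers to $\delta\to0$, with constants that depend neither on the round nor on the initial state. The last lemma describes how the small types sort themselves.

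**Lemma 3.** *For all small $\delta$ there is a round $t_0=O(\log(1/\delta))$ such that, for every interior initial state, all $t\ge t_0$, all $i\ge1$ and all $a$,*
$$\frac{z^t_{ia}}{p^t_a}=\frac{w_{ia}}{w_i\cdot p^t}+O(\delta).\tag{8}$$

The proof is in appendix A.1. The estimate is relative to $p_a^t$, so it remains informative for alternatives that are nearly extinct.

### 6.4 Main result

**Proposition 2.** *Let $F$ be strictly improving and not bi-affine. Let $n\ge2$, let $\varphi:\Delta\to\mathbb R^n$ be continuous, and let $\varepsilon>0$. There are a population with strongly aligned preferences, a step size $\tau\in(0,\varepsilon)$ and a round $t_0\le\varepsilon/\tau$ such that, from every interior initial state:*

*(i) $\|p^t-p^0\|\le\varepsilon$ for all $t\le t_0$;*

*(ii) for all $t\ge t_0$ and all $a$,*
$$p_a^{t+1}=p_a^t\Big[1+\tau\big(\varphi_a(p^t)-p^t\cdot\varphi(p^t)+e_a^t\big)\Big],\qquad|e^t_a|\le\varepsilon.\tag{9}$$

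*All payoffs lie in a set of at most four points that depends only on $F$. For PIR this set is $\{0,\frac12,1\}$. If $\varphi$ is linear, $n+1$ types suffice.*

*Proof.* Take the population (7) and put $\tau=\sigma\eta\delta$. Since $\lambda_0z_{0a}\le p_a$, type 0 contributes $O(\delta^2)$ to $v_a-m$. For $t\ge t_0$, Lemma 3 therefore gives
$$v_a-m=\eta\delta\sum_{i=1}^N\frac{z_{ia}}{p_a}\,c_{ia}+O(\delta^2)=\eta\delta\left[\sum_{i=1}^N\frac{\gamma_{ia}}{w_i\cdot p}-\frac M\theta\sum_{i=1}^N\frac1{w_i\cdot p}+O(\delta)\right].$$
The term containing $M$ is the same for all alternatives, so it cancels in (3). By (6) we obtain (9) with $|e_a^t|\le\frac23\varepsilon+O(\delta)$.

In every round, including those before $t_0$,
$$\sum_ap_a|v_a-m|\le\sum_{i,a}\lambda_iz_{ia}|u_{ia}-m|=O(\delta).$$
So $\|p'-p\|=O(\delta)$ by (3). Since $\delta t_0\to0$, all claims hold once $\delta$ is small enough. The statements on payoffs and types come from Lemmata 1 and 2. $\square$

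The cancellation of $M$ explains why agreement imposes no restriction. A small type is represented among the users of $a$ in inverse proportion to its exit probability $\kappa_{ia}$. Adding a multiple of $\kappa_{ia}$ to its mean payoffs therefore shifts all ratings by the same amount. A large multiple fixes the type's ranking and leaves the limiting dynamics unchanged.

The population is not a knife-edge case. For small $\delta$, the estimates and the strong alignment survive any change of at most $\delta^3$ in the shares and in the probabilities on $S$. By taking $\rho$ and $\delta$ small we can also place all the distributions $P_{ia}$ arbitrarily close to $R$.

### 6.5 Consequences

For Lipschitz continuous $\varphi$, let $\Phi_s$ be the flow on $\Delta$ of the replicator equation
$$\dot p_a=p_a\big(\varphi_a(p)-p\cdot\varphi(p)\big).\tag{10}$$

**Proposition 3.** *Let $F$ be strictly improving and not bi-affine, let $\varphi$ be Lipschitz continuous, and let $T,\varepsilon>0$. There are a population with strongly aligned preferences and $\tau\in(0,1)$ such that every interior path satisfies*
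$$\|p^{t+j}-\Phi_{\tau j}(p^t)\|\le\varepsilon\qquad\text{for all }t\ge0\text{ and }0\le j\le T/\tau.$$
*Suppose further that $\Lambda$ is a compact asymptotically stable set of (10) and that $K$ is a compact subset of its basin. Then the population can be chosen so that, in addition, every interior path with $p^0\in K$ eventually stays within $\varepsilon$ of $\Lambda$.*

*Proof.* Apply Proposition 2 with accuracy $\varepsilon_1$. Before round $t_0$, both the path and the flow move by at most a constant times $\varepsilon_1$. From $t_0$ on, (9) is the Euler scheme for (10) with step $\tau<\varepsilon_1$ and an additional error of at most $\tau\varepsilon_1$ per step. By Gronwall's inequality, the deviation over a horizon $T$ is at most $C\varepsilon_1$, where $C$ depends only on $\varphi$ and $T$. Take $\varepsilon_1$ small.

For the second claim, shrink $\varepsilon$ so that the closed $\varepsilon$-neighborhood $V$ of $\Lambda$ lies in the basin. Choose $T_1\ge T$ such that $\Phi_s(K\cup V)$ is within $\varepsilon/2$ of $\Lambda$ for all $s\ge T_1$. Apply the first claim with horizon $2T_1+2$ and accuracy $\varepsilon/2$, and put $J=\lceil T_1/\tau\rceil$. Then $p^t\in K\cup V$ implies $p^{t+j}\in V$ for $J\le j\le2J$. By induction, $p^t\in V$ for all $t\ge J$. $\square$

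We give two illustrations. Both hold for every rule covered by Proposition 2.

*The worst alternative can always win.* Take $\varphi=(0,\dots,0,1)$ and $\varepsilon=\frac14$. By (9), each ratio $p_a/p_n$ with $a<n$ is multiplied by at most $1-\tau/4$ in every round from $t_0$ on. Hence $p_n^t\to1$ from every interior state, although every type ranks $n$ last.

*Fashions can recur forever.* Every smooth vector field $X$ that is tangent to $\Delta$ and has compact support in its interior is of the form (10), with $\varphi_a=X_a/p_a$. For $n\ge3$, choose $X$ with an asymptotically stable periodic orbit that passes close to every vertex. By Proposition 3 there is an open set of initial states from which each alternative holds more than 99 percent of the market in infinitely many rounds. For $n=4$ we may just as well prescribe a scaled copy of the Lorenz flow, which the market shares then track in the sense of Proposition 3.

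The first illustration completes the classification of dominant rules.

**Proposition 4.** *A dominant rule respects unanimity if and only if it is bi-affine. Every strictly improving rule that respects unanimity is bi-affine and satisfies $F(x,y)>0$ for all $x,y\in(0,1)$.*

*Proof.* Sufficiency for dominant rules is Proposition 1. Necessity for all strictly improving rules follows from the first illustration. Finally, a bi-affine strictly improving rule satisfies $F(x,y)\ge(1-x)yF(0,1)\ge\sigma(1-x)y$. $\square$

Schlag (1998) singles out PIR among the dominant rules because it never imitates a lower payoff. By Proposition 4, a strictly improving rule with that property cannot respect unanimity.

## 7 Two types and two alternatives

We now return to the setting of Ertner (2022) and assume that everyone uses PIR. Call the common favorite $T$ and the other alternative $B$. Type $i\in\{1,2\}$ has means $\chi_i$ for $T$ and $\mu_i$ for $B$, and its *margin* is $d_i=\chi_i-\mu_i>0$. Write
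$$z_i=z_{iT},\qquad s_T^{ik}=F(P_{iB},P_{kT}),\qquad s_B^{ik}=F(P_{iT},P_{kB}).$$
If $j$ denotes the type other than $i$, then (2) and (1) become
$$z_i'-z_i=\lambda_id_iz_i(1-z_i)+\lambda_j\big[(1-z_i)z_js_T^{ij}-z_i(1-z_j)s_B^{ij}\big],\tag{11}$$
$$s_T^{ji}-s_B^{ij}=\chi_i-\mu_j.\tag{12}$$

### 7.1 Illustration

Let $\lambda_1=\lambda_2=\frac12$ and consider the following payoffs.

| | $T$ | $B$ |
|---|---|---|
| Type 1 | $1/3$ for sure | 1 with probability $0.3$, otherwise 0 |
| Type 2 | 1 with probability $0.7$, otherwise 0 | $2/3$ for sure |

Both margins equal $1/30$. The switching probabilities are $s_T^{12}=0.49$, $s_B^{12}=\frac13$, $s_T^{21}=0$ and $s_B^{21}=0.09$. Put $V=z_1+9z_2$ and
$$Q=z_1(1-z_2)+z_2(1-z_1)=z_1(1-z_1)+z_2(1-z_2)+(z_1-z_2)^2.$$
By (11),
$$2(V'-V)=\tfrac1{30}z_1(1-z_1)+0.3\,z_2(1-z_2)-0.32\,z_2(1-z_1)-\tfrac13z_1(1-z_2)\le-0.02\,Q.$$
Hence $V$ is nonincreasing and $Q\to0$. From every state other than $(1,1)$, the population converges to $(0,0)$, where everyone uses the alternative that both types consider worse.

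The reason is that each type lingers at its safe alternative. The hard-to-please type 1 then depresses the rating of $T$, while type 2 raises the rating of $B$.

### 7.2 The threshold

**Proposition 5.** *Consider two types and two alternatives under PIR, and let $d_1,d_2>0$.*

*(i) If $d_1^{1/3}+d_2^{1/3}>1$, then every population with these margins converges to $(1,1)$ from every interior state.*

*(ii) If $d_1^{1/3}+d_2^{1/3}<1$, then there is a population with these margins for which $(0,0)$ is asymptotically stable.*

*Proof.* Put $g=(1-d_1-d_2)/3$. We use the identity
$$x^3+y^3+3xy-1=(x+y-1)(x^2-xy+y^2+x+y+1).$$
With $x=d_1^{1/3}$ and $y=d_2^{1/3}$, it shows that $d_1^{1/3}+d_2^{1/3}-1$ has the sign of $d_1d_2-g^3$.

(ii) Here $g^3>d_1d_2>0$. Type 1 receives $g+d_1$ for sure from $T$. From $B$ it receives 1 with probability $g$ and 0 otherwise. Type 2 receives $1-g-d_2$ for sure from $B$. From $T$ it receives 1 with probability $1-g$ and 0 otherwise. Then $s_B^{12}=g$, $s_B^{21}=g^2$ and $s_T^{21}=0$.

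Choose the shares so that $d_2/g^2<\lambda_1/\lambda_2<g/d_1$. The Jacobian of $z\mapsto z'$ at $(0,0)$ is triangular, with diagonal entries $1+\lambda_1d_1-\lambda_2g$ and $1+\lambda_2d_2-\lambda_1g^2$. Both lie in $(0,1)$.

(i) Since $(\chi_2-\mu_1)+(\chi_1-\mu_2)>0$, we may label the types so that $\chi_2>\mu_1$. With $e=\mu_2-\chi_1$, (12) gives $s_T^{12}>s_B^{21}\ge0$ and $s_B^{12}=s_T^{21}+e$. We claim that
$$\sqrt{s_B^{12}s_B^{21}}<\sqrt{s_T^{12}s_T^{21}}+\sqrt{d_1d_2}.\tag{13}$$
This is immediate if $e\le0$. If $e>0$, the left side is at most
$$\sqrt{s_T^{12}s_T^{21}}+\sqrt{e\,s_B^{21}}.$$
Because $\max(y-x,0)\le(1-x)y$, we have $s_B^{21}\le(1-\chi_2)\mu_1$. The nonnegative numbers $e$, $1-\chi_2$ and $\mu_1$ sum to $3g$, so their product is at most $g^3<d_1d_2$. This proves (13).

In appendix A.2 we show that (13) and $s_T^{12}>0$ imply convergence to $(1,1)$. $\square$

For equal margins the threshold is $d_1=d_2=\frac18$. Under a bi-affine dominant rule, by Proposition 1, any positive margins suffice.

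## 8 Conclusion

With heterogeneous payoffs, the randomization trick determines whether agreement has any force. Under a bi-affine dominant rule, a population with aligned preferences always finds its favorite. Under any strictly improving rule that is not bi-affine, such a population can approximate the replicator dynamics of every continuous game. Waves of fashion or the success of an inferior product therefore need not reveal externalities, changing qualities or conflicting rankings.

Some cases remain open. We have not decided whether all bi-affine strictly improving rules with $\sigma<1$ respect unanimity. Proposition 5 does not cover equality in the threshold condition, or more than two types. We also do not know whether two types with aligned preferences suffice for perpetual cycles when there are three or more alternatives.

## A Appendix

### A.1 Proof of Lemma 3

Put $y_{ia}=z_{ia}/p_a$ and $g_a=p'_a/p_a$. Then $\sum_{k\ge0}\lambda_ky_{ka}=1$ and $\sum_ap_ay_{ia}=1$. Dividing (2) by $p_a$ gives
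$$g_ay'_{ia}=(1-o_{ia})y_{ia}+J_{ia},\qquad J_{ia}=\sum_bz_{ib}\sum_k\lambda_ky_{ka}F(P_{ib},P_{ka})\in[0,1].\tag{14}$$
A sampled individual is of type 0 with probability $1-N\delta$, and $P_{0b}=R+O(\delta^2)$. Hence in every state
$$o_{ia}=\kappa_{ia}+O(\delta)\qquad(i\ge1).$$

*Step 1: the ratios become bounded.* For small $\delta$ we have $o_{ia}\ge\kappa_*/2$, and all means lie within $\kappa_*/8$ of $m$. By (3), $g_a\ge1-\kappa_*/4$. Thus for $i\ge1$,
$$y'_{ia}\le\frac{(1-\kappa_*/2)\,y_{ia}+1}{1-\kappa_*/4}.$$
The right side is a contraction with fixed point $4/\kappa_*$, and initially $y_{ia}\le1/\delta$. After $O(\log(1/\delta))$ rounds we therefore have $y_{ia}\le4/\kappa_*+1$ for all $i\ge1$ and all $a$. This bound then holds forever, and we consider only such rounds from here on.

*Step 2: a linear recursion.* Now $\sum_{k\ge1}\lambda_ky_{ka}=O(\delta)$ for every $a$. It follows that
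$$J_{ia}=\sum_bz_{ib}\kappa_{ib}+O(\delta),\qquad v_a=m+O(\delta),\qquad g_a=1+O(\delta).$$
Fix $i\ge1$ and drop it from the notation. Equation (14) becomes
$$y_a'=(1-\kappa_a)y_a+\sum_bp_b\kappa_by_b+O(\delta).$$

Let $y_a^*(p)=w_a/(w\cdot p)$. The product $\kappa_ay_a^*(p)=\kappa/(w\cdot p)$ does not depend on $a$. So $y^*(p)$ is a fixed point of this recursion without its error term. Moreover, $y^*(p')=y^*(p)+O(\delta)$.

The deviation $\zeta=y-y^*(p)$ is bounded and satisfies $\sum_bp_b\zeta_b=0$. Therefore
$$\zeta_a'=(1-\kappa_a)\zeta_a+\sum_bp_b(\kappa_b-\kappa_*)\zeta_b+O(\delta).\tag{15}$$

*Step 3: contraction.* Put $L=\sum_ap_a|\zeta_a|$. Using $\kappa_*\le\kappa_a\le1$ and $p'=p+O(\delta)$, we obtain from (15)
$$L'\le\sum_ap_a(1-\kappa_a)|\zeta_a|+\sum_bp_b(\kappa_b-\kappa_*)|\zeta_b|+O(\delta)=(1-\kappa_*)L+O(\delta).$$
After a further $O(\log(1/\delta))$ rounds, $L=O(\delta)$ holds forever. From then on (15) gives
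$$|\zeta_a'|\le(1-\kappa_*)|\zeta_a|+O(\delta).$$
After another $O(\log(1/\delta))$ rounds we have $\zeta_a=O(\delta)$ for all $a$ and all later rounds. This is (8). $\square$

### A.2 Convergence in Proposition 5

Assume (13) and $s_T^{12}>0$, and write $\Psi(z)=z'$. We have $\Psi_i(z)=\sum_k\lambda_kG_{ik}(z_i,z_k)$, with $G_{ik}$ as in (4) for $\alpha_{ik}=s_T^{ik}$ and $\beta_{ik}=s_B^{ik}$. So $\Psi$ is continuous and nondecreasing on $[0,1]^2$.

Fix an initial state in $(0,1)^2$ and let $\ell_i=\liminf_tz_i^t$. Monotonicity and continuity give
$$\ell\ge\Psi(\ell).\tag{16}$$

*Step 1: at every point of $(0,1)^2$, some coordinate increases strictly.* Put $r=z_2/z_1$ and $q=(1-z_2)/(1-z_1)$. By (11), $z_i'-z_i=z_i(1-z_i)f_i$, where
$$f_1=\lambda_1d_1+\lambda_2\big(rs_T^{12}-qs_B^{12}\big),\qquad f_2=\lambda_2d_2+\lambda_1\big(s_T^{21}/r-s_B^{21}/q\big).$$
If $f_1\le0$ and $f_2\le0$, the Cauchy–Schwarz inequality gives
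$$\lambda_1\lambda_2s_B^{12}s_B^{21}\ge\big(\lambda_1d_1+\lambda_2rs_T^{12}\big)\big(\lambda_2d_2+\lambda_1s_T^{21}/r\big)\ge\lambda_1\lambda_2\Big(\sqrt{d_1d_2}+\sqrt{s_T^{12}s_T^{21}}\Big)^2.$$
This contradicts (13).

*Step 2: $\ell_2>0$.* Suppose first that $s_T^{21}>0$. Choose $0<h<\min(z_1^0,z_2^0)$ and consider the open segment $z_1+z_2=h$ in $(0,1)^2$. On it, $q$ and $1/q$ are bounded. Thus $f_1>0$ near the end where $z_1=0$, and $f_2>0$ near the other end.

By Step 1, the relatively open sets $\{f_1>0\}$ and $\{f_2>0\}$ cover the segment. Since the segment is connected, they share a point $\hat z$. Then $z^0\ge\hat z$ and $\Psi(\hat z)\ge\hat z$. Hence $z^t\ge\hat z$ for all $t$, and $\ell_2>0$.

Now suppose that $s_T^{21}=0$, so that (13) reads $s_B^{12}s_B^{21}<d_1d_2$. We use the following fact. Let $\alpha>0$ and $\beta\ge0$ with $\alpha+\beta\le1$. If $x^t\in(0,1]$ and
$$x^{t+1}\ge x^t\big[1+\alpha(1-x^t)-\beta\big]\quad\text{for all large }t,$$
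then $\liminf_tx^t\ge1-\beta/\alpha$. Indeed, the right side is nondecreasing in $x^t$ on $[0,1]$, and it exceeds $x^t$ on $(0,1-\beta/\alpha)$.

By (11), this fact applies to $z_1$ with $\alpha=\lambda_1d_1$ and $\beta=\lambda_2s_B^{12}$. Therefore
$$\limsup_t\lambda_1s_B^{21}(1-z_1^t)\le\frac{\lambda_2s_B^{12}s_B^{21}}{d_1}<\lambda_2d_2.$$
The fact then applies to $z_2$ with $\alpha=\lambda_2d_2$ and some $\beta<\alpha$ with $\beta\le\lambda_1$. Again $\ell_2>0$.

*Step 3: $\ell=(1,1)$.* If $\ell_1=0$, then $\Psi_1(\ell)=\lambda_2\ell_2s_T^{12}>0$, contrary to (16). So both coordinates of $\ell$ are positive. By Step 1 and (16), they are not both less than one. Finally, if $\ell_j=1$ and $\ell_i<1$, then (11) gives
$$\Psi_i(\ell)-\ell_i\ge\lambda_id_i\ell_i(1-\ell_i)>0,$$
again contrary to (16). Hence $\ell=(1,1)$, and the population converges to $T$. $\square$
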